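# The Logarithmic Loss Between Directed Multicut And Sparsest Cut: Conditional Hardness And An Algorithm For Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard reduction from Sparsest Cut to Minimum Multicut loses a factor $O(\log D)$, where $D$ is the total integer demand. Assuming Gap-ETH, we show that this loss is unavoidable on a class of directed networks where Multicut can be solved exactly. We also show that Sparsest Cut on planar acyclic digraphs of treewidth 3 is NP-hard to approximate within any constant, and has no $o(\log n/(\log\log n)^2)$-approximation unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. Finally, we give an $O(\log n/\log\log n)$-approximation for digraphs of any fixed treewidth. For treewidth at least 3 this ratio is optimal, provided that $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ and the Projection Games Conjecture holds.

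**Keywords:** approximation algorithms, hardness of approximation, directed graphs, sparsest cut, multicut, treewidth.

## 1 Introduction

Let $G=(V,E)$ be a directed graph on $n$ nodes with positive edge capacities $c(e)$. Let $(s_1,t_1),\dots,(s_k,t_k)$ be pairs of distinct nodes, with $t_i$ reachable from $s_i$. Pair $i$ has a positive integer demand $\mathrm{dem}(i)$, and $D$ is the sum of the demands. A cut $C\subseteq E$ *separates* pair $i$ if $G-C$ has no path from $s_i$ to $t_i$. Its *sparsity* is $c(C)/\mathrm{dem}(C)$, its capacity divided by the demand that it separates. In the *Sparsest Cut Problem* we seek a cut of minimum sparsity, and we denote this minimum by $\Phi$. In the *Minimum Multicut Problem* we seek a cheapest cut that separates every pair.

A rounding algorithm for the Multicut LP can be turned into one for Sparsest Cut at the price of a factor $O(\log D)$ (see Kahale [Kah93]). Hajiaghayi and Räcke [HR06] avoided this price for the $O(\sqrt n)$-approximation of Gupta [Gup03], by running its charging argument on all distance scales together. The flow-cut gap of general digraphs has since been reduced to $\tilde O(n^{11/23})$ [AAC07] and to $n^{1/3+o(1)}$ [BS26]. Both problems are hard to approximate within $2^{\Omega(\log^{1-\varepsilon}n)}$ unless $\mathrm{NP}\subseteq\mathrm{ZPP}$ [CK09].

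The same logarithm appears for restricted graphs. For planar digraphs, Kawarabayashi and Sidiropoulos [KS21] obtain the ratio $O(\log^2 n)$ for Multicut and $O(\log^3 n)$ for Sparsest Cut. For treewidth $w$, Mémoli, Sidiropoulos and Sridhar [MSS18] bound the two integrality gaps by $O(w\log n)$ and $O(w\log^2 n)$. An and Filtser [AF26] recently lowered the second bound to $O(w\log n)$, again by a closer analysis of one particular algorithm. To our knowledge, no super-constant hardness was known for Sparsest Cut on either class. On *undirected* graphs of bounded treewidth there is a 2-approximation, due to Gupta, Talwar and Witmer [GTW13].

This paper asks whether the saving in [HR06] is always available. If Multicut is easy on a class of networks, must some algorithm, not necessarily based on the LP, do about as well for Sparsest Cut on that class? Under standard hypotheses the answer is no.

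In Section 2 we consider a directed path with sources and targets attached to it. There Multicut is solvable exactly, while under Gap-ETH the best ratio for Sparsest Cut is $\Theta(\log D)$. In Section 3 we prove a nearly logarithmic lower bound, assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, on planar acyclic digraphs of treewidth 3 for which Multicut has a constant-factor approximation. In Section 4 we improve the ratio $O(w\log n)$ that follows from [AF26] to $O(w\log n/\log\log n)$, with a running time that is polynomial for fixed $w$. For fixed $w\ge3$ the last two bounds differ by a factor $\log\log n$, and they match if the Projection Games Conjecture is also assumed. We do not separate the two problems on the class of all digraphs.

Throughout, planarity and treewidth refer to the underlying undirected graph, and algorithms are deterministic. We write $\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$.

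## 2 The reduction for path networks

A *path network* consists of a directed path, called the *spine*, and two additional nodes $s_i,t_i$ for each pair $i$. Every edge outside the spine goes from some $s_i$ to the spine or from the spine to some $t_i$. The capacities are arbitrary.

Call a 3-CNF formula with $M$ clauses *$\gamma$-far* if every assignment violates at least $\gamma M$ of them. Gap-ETH [Din16, MR17] states that, for some constants $\gamma,\eta>0$, satisfiable formulas cannot be distinguished from $\gamma$-far formulas in time $O(2^{\eta M})$.

**Theorem 1** *On path networks, Minimum Multicut can be solved exactly in polynomial time, and Sparsest Cut has a polynomial time $O(\log D)$-approximation. Assuming Gap-ETH, Sparsest Cut on path networks has no polynomial time approximation with ratio $o(\log D)$ or $o(\log n)$, even if every pair has demand 1.*

In particular, under Gap-ETH the loss cannot be reduced to $o(\log D)$ by any reduction that changes capacities, discards pairs and calls an exact Multicut oracle. We start with the upper bounds. The second is the standard argument (see [Kah93]).

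**Lemma 2** *On path networks one can compute in polynomial time a minimum multicut, and a cut of sparsity at most $3H_D\Phi$, where $H_D=\sum_{j\le D}1/j$.*

**Proof.** Every $s_i$-$t_i$ path consists of an edge, a subpath of the spine, and another edge. For a subpath $Q$ of the spine, consider the subgraph induced by $Q\cup\{s_i,t_i\}$ with the spine edges made undeletable. Let $f(Q)$ be the sum over $i$ of the minimum $s_i$-$t_i$ cut values in these subgraphs. Different pairs share only spine edges. Hence a minimum multicut corresponds to a partition of the spine into subpaths $Q$ that minimizes $\sum f(Q)$ plus the capacity of the edges between them. Such a partition is found by dynamic programming.

The LP relaxation of Sparsest Cut (LP 2 in [HR06]) gives edge lengths $d$ with $\sum_e c(e)d(e)\le\Phi$ and $\sum_i\mathrm{dem}(i)\,d(s_i,t_i)\ge1$. Sort the $D$ units of demand by decreasing distance. For some $j$, the $j$-th unit has distance $\Delta\ge1/(jH_D)$. Delete the non-spine edges of length at least $\Delta/3$. Lay the spine on the real line according to $d$, and cut it at a randomly shifted grid of spacing $\Delta/3$. This separates at least $j$ units of demand at expected cost at most $3\Phi/\Delta\le 3jH_D\Phi$. It suffices to try $O(n)$ shifts. ∎

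For the lower bound we lay out many decision trees along the spine. A satisfying assignment pays for one leaf in each tree, and collects demand at every depth. If the formula is far from satisfiable, then any solution must branch or stop at a constant rate, so its number of leaves is proportional to the demand it collects. The argument is reminiscent of rounding by conditioning [BRS11].

**Lemma 3** *Let a 3-CNF formula with $M$ clauses and an integer $1\le h\le M$ be given, and put $Z=\binom{4M}{h}$. In time $(7^hZ)^{O(1)}$ one can construct a path network with unit demands such that $\Phi\le 1/((h+1)Z)$ if the formula is satisfiable, and $\Phi\ge\gamma/(16Z)$ if it is $\gamma$-far.*

**Proof.** Each clause contributes four *items*: the clause itself and its three variable occurrences. There are $N=4M$ items. A *view* is a pair $(A,\alpha)$, where $A$ is a set of at most $h$ items, and $\alpha$ is an assignment to the variables appearing in $A$ that satisfies all clauses in $A$. Its *rank* is $|A|$. Each set $A$ has at most $7^h$ views. Write $(A',\alpha')\preceq(A,\alpha)$ if $\alpha'$ is a restriction of $\alpha$. This relation is transitive, and it does not require $A'\subseteq A$.

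A *chain* is a sequence $\emptyset=A_0\subset A_1\subset\dots\subset A_h$ with $|A_j|=j$. We need a distribution on few chains in which every step is uniform. For every set $A$ of size $j<h$ and every item $u\notin A$, send
$$\frac{1}{\binom Nj(N-j)}=\frac{j!\,(N-j-1)!}{N!}$$
units of flow from $A$ to $A\cup\{u\}$. This is a unit flow from $\emptyset$ to the sets of size $h$. Decompose it into at most $hNZ$ paths. We obtain chains $P$ with positive probabilities $p(P)$, all multiples of $1/N!$, such that each $(A_j,A_{j+1})$ is uniformly distributed among the nested pairs of these sizes.

For each of these chains let $T_P$ be the tree whose nodes are the views $(A_j,\alpha)$. The parent of such a view is its restriction to $A_{j-1}$. List the nodes of the trees, one tree after another and each in preorder. The spine has one *light* edge of capacity $p(P)$ for each listed node of $T_P$, and consecutive light edges are joined by a *heavy* edge. The *interval* of a tree node is the shortest subpath that contains the light edges of its subtree. Any two intervals are nested or node-disjoint.

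For each view $\sigma$ of rank $j$ create $\lceil Z/\binom Nj\rceil\le 2Z/\binom Nj$ pairs of demand 1, each attached as follows. Take the intervals of all tree nodes $\tau\preceq\sigma$, in all trees, and keep the inclusion-minimal ones. For each kept interval, add a heavy edge from the source to its first node, and one from its last node to the target. The kept intervals are node-disjoint, so every source-target path contains one of them. Consequently:

$(*)$ A set of light edges separates the pairs of $\sigma$ if and only if it meets the interval of every tree node $\tau\preceq\sigma$.

All heavy edges get capacity $D$. A cut containing one has sparsity at least 1, so it remains to consider cuts of light edges.

Suppose that the formula has a satisfying assignment. In each tree, cut the light edge of the node of rank $h$ that agrees with it. This costs 1, and it meets the interval of every tree node that agrees with the assignment. By $(*)$ it separates the pairs of one view for each set $A$ of size at most $h$. Their total demand is at least $(h+1)Z$.

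Now suppose that the formula is $\gamma$-far. Let $C$ be a set of light edges with $\mathrm{dem}(C)>0$, and let $X$ be the set of views whose pairs it separates. By $(*)$, $X$ is closed downwards under $\preceq$. Hence the nodes of $T_P$ that lie in $X$ form a subtree $X_P$ containing the root. The leaves of $X_P$ have disjoint intervals, and $C$ meets each of them. Call a node of $X_P$ *irregular* if its number of children in $X_P$ is not 1. A rooted tree has at most twice as many irregular nodes as leaves. Therefore
$$2c(C)\ \ge\ \mathbb E_P[\text{number of irregular nodes of }X_P].\tag{1}$$

Fix $(A,\alpha)\in X$ of rank $j<h$. Call an item $u\notin A$ *bad* if the number of views $(A\cup\{u\},\beta)\in X$ with $\beta$ extending $\alpha$ is not 1. We claim that at least $\gamma M$ items are bad.

Let $v$ be a variable not assigned by $\alpha$, and let $u$ be an occurrence of $v$. Consider the values $b$ for which $(A\cup\{u\},\alpha\cup\{v\mapsto b\})\in X$. By downward closure, they do not depend on the choice of $u$. Call $v$ *determined* if there is exactly one such value. Extend $\alpha$ to a full assignment by giving the determined variables their values, and the remaining variables arbitrary values.

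At least $\gamma M$ clauses are now violated, and none of them is in $A$. Let $K$ be one of them. If $K$ has a variable that is neither assigned by $\alpha$ nor determined, then its occurrence in $K$ is bad. Otherwise, by downward closure, any view $(A\cup\{K\},\beta)\in X$ extending $\alpha$ would agree with the full assignment, and so would violate $K$. Thus there is no such view, and $K$ itself is bad. Different clauses yield different items, which proves the claim.

It follows that a view in $X$ of rank $j<h$ is an irregular node of $X_P$ with probability at least $\gamma M/(N\binom Nj)=\gamma/(4\binom Nj)$. The same bound holds for rank $h$, since such a view is a leaf whenever it appears. Now (1) gives
$$2c(C)\ \ge\ \frac\gamma4\sum_{(A,\alpha)\in X}\binom{N}{|A|}^{-1}\ \ge\ \frac\gamma4\cdot\frac{\mathrm{dem}(C)}{2Z},$$
so $C$ has sparsity at least $\gamma/(16Z)$. ∎

**Proof of Theorem 1.** The upper bounds are Lemma 2. Suppose that a polynomial time algorithm has ratio $o(\log D)$ or $o(\log n)$. Apply Lemma 3 with $h=\lceil\delta M\rceil$ for a small constant $\delta>0$. Since $Z\le(4eM/h)^h$, building the network and running the algorithm take time $2^{O(\delta\log(1/\delta)M)}$. This is $O(2^{\eta M})$ if $\delta$ is small enough. Both $\log D$ and $\log n$ are $O(M)$, so the ratio is $o(M)$. The two cases of Lemma 3 differ by the factor $\gamma(h+1)/16=\Omega(M)$. Hence the algorithm distinguishes them, contrary to Gap-ETH. ∎

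## 3 The reduction for planar graphs

We first recall the facts about Label Cover that we use. An instance consists of a bipartite multigraph $(U,U',F)$ without isolated nodes, a label set $[R]$, and a map $\pi_f:[R]\to[R]$ for each $f=(u,v)\in F$. A labeling $\ell$ *satisfies* $f$ if $\pi_f(\ell(u))=\ell(v)$. The *value* of the instance is the largest fraction of $F$ satisfied by one labeling, and its *size* is $R|F|$.

By the PCP theorem [ALM+98] and parallel repetition [Raz98], for every $h\ge2$ a 3-CNF formula of size $m$ can be transformed in time $m^{O(\log h)}$ into an instance of size $m^{O(\log h)}$. Its value is 1 if the formula is satisfiable, and at most $1/h$ otherwise. The Projection Games Conjecture [Mos15] implies that polynomial time and size suffice for all $h\le m^{\kappa}$, for some constant $\kappa>0$.

**Theorem 4** *There is a family of planar acyclic digraphs of treewidth at most 3 on which Minimum Multicut, with arbitrary capacities and pairs, has a polynomial time 36-approximation, while Sparsest Cut*

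*(a) is NP-hard to approximate within any constant;*

*(b) has no polynomial time $o(\log n/(\log\log n)^2)$-approximation unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$;*

*(c) has no polynomial time $o(\log n/\log\log n)$-approximation unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$ or the Projection Games Conjecture fails.*

We substitute a gadget recursively into its own edges. The recursion and its weights follow [GTW13], where they give hardness factors below 2 for undirected graphs. Recursive compositions of Label Cover were used for Group Steiner Tree in [HK03], and were combined with the Projection Games Conjecture in [GLL19]. The new ingredient is a directed gadget in which a pair is separated only if *two* prescribed edges are both cut. It remains planar and of treewidth 3 for any number of labels.

**The gadget.** Identify $U$ with $\{1,\dots,|U|\}$. The *first half* of the gadget $H$ has the following parts.

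- A directed path $x_1,\dots,x_{|U|+1}$, called the *rail*. We write $x=x_1$ and $z=x_{|U|+1}$.
- A node $z'$, and for each $u\in U$ a directed path $x_u,q_{u1},p_{u1},\dots,q_{uR},p_{uR},z'$, called a *rung*. The edges $e_{ua}=(q_{ua},p_{ua})$ are the *label edges*.
- For each $u\in U$ and $a\in[R]$, an edge $(p_{ua},x_{u+1})$, and a node $s_{ua}$ with edges to $q_{ua}$ and to $z'$.

For the *second half*, build the same graph for $U'$, reverse all its edges, and write $t_{vb}$ in place of $s_{vb}$. Identify the start of its reversed rail with $z'$, and the common start of its reversed rungs with $z$. Call the end of its reversed rail $y$.

Suppose that some label edges are deleted from $H$. Then the following hold.

(P1) There is no $x$-$y$ path if and only if every rung of both halves has lost a label edge.

(P2) There is no $s_{ua}$-$t_{vb}$ path if and only if both $e_{ua}$ and $e_{vb}$ are deleted.

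To see this, note that $z$ and $z'$ are sinks of the first half and sources of the second. So a path between the halves uses exactly one of them. The node $x$ always reaches $z$, and it reaches $z'$ exactly when some rung of the first half is intact. Symmetrically, $z'$ always reaches $y$, and $z$ does so exactly when some rung of the second half is intact. This gives (P1). Next, $s_{ua}$ always reaches $z'$, and it reaches $z$ exactly when $e_{ua}$ is present. Symmetrically, $z$ always reaches $t_{vb}$, and $z'$ does so exactly when $e_{vb}$ is present. This gives (P2).

**The recursion.** Let $G_0$ be a single edge $(x,y)$. Obtain $G_j$ from $H$ by replacing each label edge with a copy of $G_{j-1}$, whose nodes $x$ and $y$ become the tail and the head of that edge. The copies arising in $G_h$ are called *blocks*. They form a tree, in which $G_h$ has depth 0 and the blocks of depth $h$ are single edges. A block of smaller depth has a child $(u,a)$ for each $u\in U\cup U'$ and $a\in[R]$. The family in Theorem 4 consists of all graphs $G_h$.

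**Lemma 5** *The graph $G_h$ is acyclic and planar, and has treewidth at most 3.*

**Proof.** We show that $H$ is acyclic, has a plane drawing with $x$ and $y$ on the outer face, and has a tree decomposition of width 3 with $x$ and $y$ in one bag. These properties are preserved by the substitution.

The first half has a topological order: the nodes $s_{ua}$, then each $x_u$ followed by the inner nodes of its rung, then $z$ and $z'$. The second half is acyclic by symmetry, and hence so is $H$.

Draw the first rail horizontally, with $z'$ below it and the rungs side by side. The edges $(p_{ua},x_{u+1})$ form a fan to the right of rung $u$. The undirected paths $q_{ua},s_{ua},z'$ form a fan to its left. The two fans between rungs $u$ and $u+1$ lie on opposite sides of a curve from $x_{u+1}$ to $z'$. So the first half fits in a triangle with corners $x,z,z'$, and the second in a triangle with corners $y,z,z'$. Glue the triangles along $zz'$.

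For the decomposition of the first half, take the path of bags $\{z',x,x_u,x_{u+1}\}$, $u\in U$. To the $u$-th bag attach a path of bags $\{z',x_{u+1},v,v'\}$, where $(v,v')$ runs through the edges of rung $u$ in order. Add the bags $\{z',q_{ua},s_{ua}\}$ as leaves. The bag with $u=|U|$ contains $x,z,z'$. Treat the second half in the same way, and join the two decompositions through the bag $\{x,y,z,z'\}$. ∎

**Lemma 6** *For any capacities and pairs in $G_h$, Minimum Multicut has a polynomial time 36-approximation.*

**Proof.** Here $x$ and $y$ denote the ends of $G_h$ itself. The *core* consists of all nodes other than the copies of the $s_{ua}$ and $t_{vb}$. Every core node lies on an $x$-$y$ path. Call a core path from $v$ to $v'$ *forward* if every $x$-$v'$ path contains $v$, and *backward* if every $v$-$y$ path contains $v'$.

We claim that every path splits into at most 12 pieces, each forward, backward, or a single edge. After removing at most two end edges, the path lies in the core. If more than one edge remains, consider the smallest block containing the remainder. By symmetry it suffices to split its part in the first half of this block into five pieces. They are the following, and some may be absent.

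1. From a node inside a child to the exit of that child. This piece is backward.
2. Onwards along the same rung, stopping before $z'$. This piece is forward, since a path from $x$ can enter the rung only at its start.
3. One edge leaving that rung.
4. From a rail node $x_u$ through the rail and the rungs of index at least $u$, stopping before $z'$. This piece is forward, since paths from $x$ reach these nodes only through $x_u$.
5. One edge into $z'$.

Let $d$ be an optimal solution of the Multicut LP, so that every pair has distance at least 1. Delete all edges with $d(e)\ge1/12$. Choose $\theta\in[0,1)$ uniformly, and also delete every core edge $(v,v')$ with
$$\lfloor12d(x,v')+\theta\rfloor>\lfloor12d(x,v)+\theta\rfloor\quad\text{or}\quad\lfloor12d(v,y)+\theta\rfloor>\lfloor12d(v',y)+\theta\rfloor .$$
An edge $e$ is deleted with probability at most $36d(e)$. A surviving forward piece from $v$ to $v'$ has $d(v,v')=d(x,v')-d(x,v)<1/12$. The same bound holds for backward pieces and single edges. So the ends of a surviving path are at distance less than 1, and the deleted edges form a multicut. It suffices to try $O(n)$ values of $\theta$. ∎

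We now choose the capacities and demands. They are given as rationals, and can be scaled to integers. For $u\in U\cup U'$ let $\mu(u)=\deg(u)/(2|F|)$, so that $\sum_u\mu(u)=1$. Give the root block weight $\omega=1$, and give the child $(u,a)$ of a block $B$ weight $\mu(u)\omega(B)$.

For each block $B$ of depth less than $h$, each $f=(u,v)\in F$ and each $a\in[R]$, create the pair $(s_{ua},t_{v\pi_f(a)})$ in $B$ with demand $\omega(B)/|F|$. An edge that is a block of depth $h$ is *light*, and its capacity is its weight. Every other edge has capacity equal to the total demand. The instance can be written down in time $(2R|F|)^{O(h)}$.

**Lemma 7** *If the Label Cover instance has value 1, then $\Phi\le1/h$. If it has value at most $1/h$, then $\Phi\ge1/3$.*

**Proof.** A cut containing an edge that is not light has sparsity at least 1. So let $C$ consist of light edges. Call a block $B$ *broken* if $B-C$ has no path between the two ends of $B$. By (P1), a block of depth less than $h$ is broken exactly when it has a broken child $(u,a)$ for every $u\in U\cup U'$. Since $G_h$ is acyclic, a path joining a pair of $B$ cannot leave $B$. By (P2), the pair $(s_{ua},t_{vb})$ of $B$ is therefore separated exactly when the children $(u,a)$ and $(v,b)$ are both broken.

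Suppose that $\ell$ satisfies all of $F$. Select the root, and recursively select the children $(u,\ell(u))$ of every selected block. The selected blocks of each depth have total weight 1. Cutting those of depth $h$ costs 1 and breaks all selected blocks. It separates demand 1 at each of the depths $0,\dots,h-1$.

Now suppose that the value is at most $1/h$. Let $m_j$ be the total weight of the broken blocks of depth $j$. The broken children of a broken block weigh at least as much as the block, so
$$0\le m_0\le m_1\le\dots\le m_h=c(C).$$
Fix a block $B$ of depth $j<h$. Let $S_u$ be the set of labels $a$ for which its child $(u,a)$ is broken. The broken children of $B$ have total weight $\omega(B)M_B$, where
$$M_B=\sum_{u\in U\cup U'}\mu(u)|S_u|=\tfrac12\,\mathbb E_{(u,v)\in F}\big[|S_u|+|S_v|\big].$$
For $f=(u,v)$ let $N_f$ be the number of $a\in S_u$ with $\pi_f(a)\in S_v$. The separated pairs of $B$ have demand $\omega(B)\,\mathbb E_fN_f$.

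If $B$ is not broken, we use $N_f\le|S_u|$, which gives $\mathbb E_fN_f\le2M_B$. If $B$ is broken, choose a label $\ell(u)\in S_u$ for every $u\in U\cup U'$. Then
$$N_f\ \le\ \mathbf 1[\ell\text{ satisfies }f]+(|S_u|-1)+(|S_v|-1).$$
Indeed, for $|S_v|\ge2$ the right side is at least $|S_u|$. For $|S_v|=1$, the label $\ell(u)$ is counted in $N_f$ only if $\ell$ satisfies $f$. Hence $\mathbb E_fN_f\le1/h+2(M_B-1)$.

Summing over the blocks of depth $j$, their separated demand is at most $m_j/h+2(m_{j+1}-m_j)$. Summing over $j$ gives $\mathrm{dem}(C)\le m_h+2m_h=3c(C)$. ∎

**Proof of Theorem 4.** Lemmas 5 and 6 give the stated properties of the family. By Lemma 7, an approximation with ratio less than $h/3$ decides satisfiability of the original formula. For constant $h$ the reduction takes polynomial time, which proves (a).

For (b), fix $\delta>0$ and take $h=\lceil m^\delta\rceil$. The instance has size $2^{O(h\log h\log m)}$, so $\log n=O(h\log^2h)$, with a constant depending on $\delta$. Also $n\ge2^h$, so $\log\log n\ge\log h$. A ratio $o(\log n/(\log\log n)^2)$ is therefore $o(h)$, and it decides satisfiability in time $2^{O(m^{2\delta})}$. As $\delta$ is arbitrary, $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.

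For (c), take $\delta<\kappa$. The Label Cover instance now has polynomial size, so $\log n=O(h\log h)$. The same argument applies to the ratio $o(\log n/\log\log n)$. ∎

## 4 The algorithm

We now show that the ratio in Theorem 4(c) can be attained for every fixed treewidth.

**Theorem 8** *Sparsest Cut on digraphs of treewidth $w$ has an $O(w\log n/\log\log n)$-approximation algorithm whose running time is $2^{O(w^4)}$ times a polynomial in the input length.*

The rounding of [MSS18, AF26] cuts balls around the separator nodes, and pays $O(w)$ for each level of a tree decomposition. We use the same ball cutting, but pay only once for every $\Theta(\log\log n)$ levels. Within such a group of levels, we enumerate the reachability relation that the cut leaves behind. Levels of a decomposition have been grouped before, for undirected Sparsest Cut [CMV22, CKM+24].

By [Bod96, Bod89], in time $2^{O(w^3)}n$ we can find a rooted binary tree decomposition $T$ of depth $O(\log n)$ whose bags $X_\nu$ have size at most $b=3w+3$. Assume $n\ge4$, and divide $T$ into *layers* of $\lceil\frac12\log_2\log_2 n\rceil$ consecutive depths. There are $L=O(\log n/\log\log n)$ layers. A *cluster* $K$ is a connected component of a layer. It has at most $2\sqrt{\log_2 n}$ bags, and we write $Y_K$ for their union.

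A *pattern* $\rho$ assigns a reflexive and transitive relation to every bag, such that adjacent bags agree on their intersection. All bags containing two given nodes then agree on these nodes. Let $C_\rho$ be the set of edges $(u,v)$ for which $u$ is not related to $v$. Let $\rho_K$ be the restriction of $\rho$ to the bags of $K$. Let $\preceq_K$ be the transitive closure, on $Y_K$, of the union of the relations in $\rho_K$.

**Lemma 9** *If $a,a'\in Y_K$ and $G-C_\rho$ has a path from $a$ to $a'$, then $a\preceq_Ka'$.*

**Proof.** The path is a sequence in which each node is related to the next in some bag. Regard $T$ as unrooted, and remove leaves outside $K$ until only $K$ remains. Suppose that we remove the leaf $\nu$, with neighbor $\nu'$. The nodes of $X_\nu\setminus X_{\nu'}$ occur in no other remaining bag. So they differ from $a$ and $a'$, and by transitivity in $X_\nu$ they can be dropped from the sequence. Every remaining step that uses $X_\nu$ has both ends in $X_{\nu'}$, and is valid there too. In the end all steps use bags of $K$. ∎

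For $v\in V$ let $\mathrm{top}(v)$ be the highest tree node whose bag contains $v$. Assign pair $i$ to the cluster containing the lowest common ancestor of $\mathrm{top}(s_i)$ and $\mathrm{top}(t_i)$. Let $I_K$ be the set of pairs assigned to $K$.

A *child* of $K$ is a tree node $\nu\notin K$ whose parent is in $K$. For a child $\nu$ we define three sets:

- $V_\nu$ consists of the nodes $v$ with $\mathrm{top}(v)$ in the subtree of $\nu$;
- $E_\nu$ consists of the edges with an end in $V_\nu$;
- $\partial_\nu\subseteq Y_K$ is the intersection of $X_\nu$ with the parent bag.

The set $V_\nu$ is disjoint from $Y_K$, and the edges of $E_\nu$ have both ends in $V_\nu\cup\partial_\nu$. The sets $E_\nu$ are pairwise disjoint as $\nu$ ranges over the children of all clusters in one layer. Let $E_K$ be the union of the $E_\nu$ over the children of $K$.

Let $v$ be a terminal of a pair in $I_K$. Either $v\in Y_K$, and we put $\partial(v)=\{v\}$, or $v\in V_\nu$ for a child $\nu$, and we put $\partial(v)=\partial_\nu$. The two terminals of the pair never lie in the same $V_\nu$.

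Given lengths $d$ on $E_K$, let $d_\nu$ denote shortest-path distance using only edges of $E_\nu$. We write $\hat d$ for the distance from a terminal $v$ to a node of $\partial(v)$, or from such a node to $v$. It is measured by $d_\nu$ if $v\in V_\nu$, and it is 0 if $v\in Y_K$. For a parameter $\lambda>0$ consider the following program.

$$\begin{array}{lll}\text{maximize}&\lambda\sum_{i\in I_K}\mathrm{dem}(i)\,\delta_i-4b\sum_{e\in E_K}c(e)d(e)&\\ \text{subject to}&\delta_i\le\hat d(s_i,a)+\hat d(a',t_i)&\forall i\in I_K,\ a\in\partial(s_i),\ a'\in\partial(t_i)\text{ with }a\preceq_Ka'\\ &0\le\delta_i\le1,\quad d(e)\ge0&\end{array}\tag{LP 1}$$

This is a linear program, and its constraints can be separated by shortest-path computations. It depends on the pattern only through $\rho_K$. Denote its optimum by $\mathrm{val}(K,\rho_K)$. For a layer $\Lambda$ put
$$\Psi(\Lambda,\rho)=\sum_{K\subseteq\Lambda}\mathrm{val}(K,\rho_K)-c(C_\rho).$$

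**Lemma 10** *If $\lambda>(4b+1)L\Phi$, then $\Psi(\Lambda,\rho)>0$ for some layer $\Lambda$ and pattern $\rho$.*

**Proof.** Let $C^*$ be a sparsest cut, and let $\rho$ be reachability in $G-C^*$, restricted to the bags. Then $C_\rho\subseteq C^*$. Choose a layer $\Lambda$ whose pairs account for at least $\mathrm{dem}(C^*)/L$ of the separated demand. In each of its clusters, let $d$ be the indicator of $C^*$, and let $\delta_i$ indicate whether $C^*$ separates pair $i$.

This solution is feasible. A violated constraint would give paths in $G-C^*$ from $s_i$ to $a$, from $a$ to $a'$, and from $a'$ to $t_i$, for a separated pair $i$. Since the sets $E_K$ in one layer are disjoint,
$$\Psi(\Lambda,\rho)\ge\lambda\,\mathrm{dem}(C^*)/L-(4b+1)c(C^*)>0.\qquad∎$$

**Lemma 11** *Given $\Lambda$ and $\rho$ with $\Psi(\Lambda,\rho)>0$, one can find a cut of sparsity less than $\lambda$ in polynomial time.*

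**Proof.** Solve LP 1 for each cluster of $\Lambda$, and choose $r\in[0,\frac12)$ uniformly. Start with $C=C_\rho$. For every child $\nu$ of these clusters and every $a\in\partial_\nu$, add the edges $(u,v)\in E_\nu$ with
$$d_\nu(v,a)\le r<d_\nu(u,a)\quad\text{or}\quad d_\nu(a,u)\le r<d_\nu(a,v).$$
For a given edge $e$ there are at most $2b$ such conditions, and each holds with probability at most $2d(e)$. So $e$ is added with probability at most $4b\,d(e)$.

We claim that pair $i\in I_K$ is separated whenever $r<\delta_i/2$. Suppose that an $s_i$-$t_i$ path survives. Let $a$ be its first node outside the set $V_\nu$ containing $s_i$, or $a=s_i$ if $s_i\in Y_K$. Define $a'$ symmetrically from the other end. These nodes exist because the terminals do not share a set $V_\nu$. We have $a\in\partial(s_i)$ and $a'\in\partial(t_i)$. Since $a\in Y_K$ lies in none of the sets $V_\nu$, it occurs no later than $a'$.

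Lemma 9 gives $a\preceq_Ka'$, and hence $\hat d(s_i,a)+\hat d(a',t_i)\ge\delta_i>2r$. By symmetry assume $\hat d(s_i,a)>r$. Then $s_i\in V_\nu$ for some $\nu$, and the part of the path from $s_i$ to $a$ lies in $E_\nu$. Along this part, $d_\nu(\cdot,a)$ falls from more than $r$ to 0. So one of its edges was added to $C$, a contradiction.

Thus pair $i$ is separated with probability at least $\delta_i$, and
$$\mathbb E[\lambda\,\mathrm{dem}(C)-c(C)]\ge\Psi(\Lambda,\rho)>0.$$
Only polynomially many cuts arise as $r$ varies, and we return the best of them. ∎

**Proof of Theorem 8.** Fix $\lambda$ and a layer $\Lambda$. The number of possible restrictions $\rho_K$ for one cluster is at most
$$2^{2b^2\sqrt{\log_2n}}\le2^{b^4}n.$$
So we can compute all values $\mathrm{val}(K,\rho_K)$ within the stated time. Charge each edge of $G$ to one cluster with a bag containing both its ends. Then $\Psi(\Lambda,\rho)$ is a sum, over the clusters of all layers, of terms that each depend on a single $\rho_K$. The restrictions combine into a pattern exactly when they agree across every tree edge between two clusters. Hence dynamic programming on the tree of clusters maximizes $\Psi(\Lambda,\cdot)$ within the stated time.

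Start with $\lambda=\min_ec(e)/D\le\Phi$, and double $\lambda$ until the maximum is positive for some layer. By Lemma 10 this happens after polynomially many steps, with $\lambda\le2(4b+1)L\Phi$. Lemma 11 then yields a cut of sparsity $O(w\log n/\log\log n)\cdot\Phi$. ∎

## References

[AAC07] Amit Agarwal, Noga Alon, and Moses Charikar. Improved approximation for directed cut problems. In *Proceedings of the 39th STOC*, 2007.

[AF26] Shinwoo An and Arnold Filtser. Directed low diameter decomposition for structured digraphs. arXiv:2606.31560, 2026.

[ALM+98] Sanjeev Arora, Carsten Lund, Rajeev Motwani, Madhu Sudan, and Mario Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 1998.

[Bod89] Hans L. Bodlaender. NC-algorithms for graphs with small treewidth. In *Proceedings of WG '88*, LNCS 344, 1989.

[Bod96] Hans L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25(6), 1996.

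[BRS11] Boaz Barak, Prasad Raghavendra, and David Steurer. Rounding semidefinite programming hierarchies via global correlation. In *Proceedings of the 52nd FOCS*, 2011.

[BS26] Greg Bodwin and Luba Samborska. Improved upper bounds for the directed flow-cut gap. arXiv:2604.03412, 2026.

[CK09] Julia Chuzhoy and Sanjeev Khanna. Polynomial flow-cut gaps and hardness of directed cut problems. *Journal of the ACM*, 56(2), 2009.

[CKM+24] Parinya Chalermsook, Matthias Kaul, Matthias Mnich, Joachim Spoerhase, Sumedha Uniyal, and Daniel Vaz. Approximating sparsest cut in low-treewidth graphs via combinatorial diameter. *ACM Transactions on Algorithms*, 20(1), 2024.

[CMV22] Vincent Cohen-Addad, Tobias Mömke, and Victor Verdugo. A 2-approximation for the bounded treewidth sparsest cut problem in FPT time. In *Proceedings of the 23rd IPCO*, 2022.

[Din16] Irit Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128, 2016.

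[GLL19] Fabrizio Grandoni, Bundit Laekhanukit, and Shi Li. $O(\log^2k/\log\log k)$-approximation algorithm for directed Steiner tree: a tight quasi-polynomial-time algorithm. In *Proceedings of the 51st STOC*, 2019.

[GTW13] Anupam Gupta, Kunal Talwar, and David Witmer. Sparsest cut on bounded treewidth graphs: algorithms and hardness results. In *Proceedings of the 45th STOC*, 2013.

[Gup03] Anupam Gupta. Improved results for directed multicut. In *Proceedings of the 14th SODA*, 2003.

[HK03] Eran Halperin and Robert Krauthgamer. Polylogarithmic inapproximability. In *Proceedings of the 35th STOC*, 2003.

[HR06] Mohammad Taghi Hajiaghayi and Harald Räcke. An $O(\sqrt n)$-approximation algorithm for directed sparsest cut. *Information Processing Letters*, 97(4), 2006.

[Kah93] Nabil Kahale. On reducing the cut ratio to the multicut problem. DIMACS Technical Report 93-78, 1993.

[KS21] Ken-ichi Kawarabayashi and Anastasios Sidiropoulos. Embeddings of planar quasimetrics into directed $\ell_1$ and polylogarithmic approximation for directed sparsest-cut. In *Proceedings of the 62nd FOCS*, 2021.

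[Mos15] Dana Moshkovitz. The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover. *Theory of Computing*, 11, 2015.

[MR17] Pasin Manurangsi and Prasad Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *Proceedings of the 44th ICALP*, 2017.

[MSS18] Facundo Mémoli, Anastasios Sidiropoulos, and Vijay Sridhar. Quasimetric embeddings and their applications. *Algorithmica*, 80, 2018.

[Raz98] Ran Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.
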